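# A Short Proof of the $\frac{1}{2\beta}$-Approximation of the Densest k-Subgraph Problem in Parameterized Metric Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $G$ be a complete graph on $n$ vertices whose nonnegative edge weights satisfy $w(u,v)\le\beta\cdot(w(u,x)+w(x,v))$ for all distinct $u,v,x$, where $\beta\ge\frac12$. The $\Delta_\beta$-WEIGHTED DENSEST $k$-SUBGRAPH ($\Delta_\beta$-WDkS) problem asks for $k$ vertices of $G$ that span the largest total weight. Chang, Chen, Hung, Kao and Klasing proved that the ratio $\frac1{2\beta}$ can be achieved in $O(n^2+k^2\log k)$ time. We give a short, self-contained proof of this theorem for every $\beta\ge\frac12$, with the running time reduced to $O(nk)$. The algorithm is the classical greedy rule that adds one vertex at a time. The proof bounds each edge of an optimal solution by means of a single triangle and adds up these bounds.**

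## I. INTRODUCTION

Choosing $k$ vertices of large total edge weight is a basic task in network analysis. When the weights are distances, the same task arises in facility location and in the diversification of search results, where it is called *max-sum dispersion* or *remote-clique*. Distances in such applications may satisfy a weaker or a stronger form of the triangle inequality, and the approximation ratio should reflect this.

Let $\beta\ge\frac12$. A complete undirected graph $G=(V,E,w)$ with nonnegative weights is *$\Delta_\beta$-metric* if any three distinct vertices $u,v,x$ satisfy the *$\beta$-triangle inequality* $w(u,v)\le\beta\cdot(w(u,x)+w(x,v))$. Metric graphs are the case $\beta=1$.

$\Delta_\beta$-WEIGHTED DENSEST $k$-SUBGRAPH PROBLEM ($\Delta_\beta$-WDkS)
**Input:** A $\Delta_\beta$-metric graph on $n$ vertices and an integer $k$ with $1\le k\le n$.
**Output:** A set of $k$ vertices whose induced subgraph is as heavy as possible.

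**Known results.** Two greedy algorithms have been studied for this problem.

The *edge-greedy* algorithm repeatedly takes both ends of a heaviest remaining edge. Hassin, Rubinstein and Tamir [6] proved that it has ratio $\frac12$ in metric graphs. Chang *et al.* [5, Theorem 3] used it to prove that, for all $\beta\ge\frac12$, $\Delta_\beta$-WDkS has a $\frac1{2\beta}$-approximation in $O(n^2+k^2\log k)$ time. Their proof is an induction from $k-2$ to $k$, with two base cases and three cases in the inductive step. The time bound is imported from [6] and relies on linear-time selection and heaps. They also showed that the problem is NP-hard for every $\beta>\frac12$. Sydow [8] had earlier obtained the same ratio, in the language of dispersion, under both relaxed and strengthened triangle inequalities.

The *vertex-greedy* algorithm repeatedly takes a vertex of largest total weight to those already chosen. Ravi, Rosenkrantz and Tayi [7] proved the ratio $\frac14$ for this rule in metric graphs. Birnbaum and Goldman [2] obtained the ratio $\frac12$, in $O(nk)$ time, using factor-revealing linear programs. Borodin *et al.* [4] gave another proof, which also allows a submodular term in the objective. It splits the greedy and optimal solutions into three parts, treats a boundary case separately, and combines four relations with multipliers that depend on the sizes of the parts. Abbasi Zadeh and Ghadiri [1] extended that argument to obtain the ratio $\frac1{2\beta}$ under the assumption $\beta\ge1$.

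In Section II, we prove the theorem of Chang *et al.* for all $\beta\ge\frac12$ by a direct analysis of the vertex-greedy algorithm. The proof needs no induction, linear program or choice of multipliers, and the implementation needs only an array. The algorithm and its implementation are those of [2], [7]. Applying the triangle inequality through vertices already chosen goes back to [7], and pairing two solutions so that common elements correspond is a standard device (see, *e.g.*, the local search analysis in [4]). The step that we believe to be new is the use of one auxiliary farthest vertex in each round. It lets a single inequality cover all edges of the optimal solution, however the two solutions overlap. In Section III, which is not needed for the main theorem, we show that the same pairing also gives the ratio of the edge-greedy algorithm. Section IV contains concluding remarks.

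We use the following notation. For $C\subseteq V$, let $w(C)$ be the total weight of the edges with both ends in $C$. For $u\notin C$, let $w(u,C)=\sum_{v\in C}w(u,v)$. An algorithm has ratio $r$ if its output always weighs at least $r$ times the optimum. Reading, adding and comparing weights take unit time.

## II. A $\frac1{2\beta}$-APPROXIMATION IN $O(nk)$ TIME FOR ALL $\beta\ge\frac12$

In this section, we analyze Algorithm 1. Ties are broken arbitrarily, so $v_1$ may be any vertex.

**Algorithm 1** Vertex-greedy algorithm for $\Delta_\beta$-WDkS

```
C_0 := ∅
for j = 1, ..., k do
    Choose v_j outside C_{j-1} that maximizes w(v_j, C_{j-1});
    C_j := C_{j-1} ∪ {v_j};
end for
return C_k.
```

If the edges of a triangle have weights $a\ge b\ge c$, then $a\le\beta\cdot(b+c)$, and $b+c$ is the smallest sum of two of the three weights. So the $\beta$-triangle inequality can be read as follows.

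$(*)$ *Each edge of a triangle weighs at most $\beta$ times the total weight of any two of its edges.*

**Theorem 1.** *For every $\beta\ge\frac12$, Algorithm 1 approximates $\Delta_\beta$-WDkS with ratio $\frac1{2\beta}$ in $O(nk)$ time, and hence in $O(n^2+k^2\log k)$ time.*

*Proof.* We may assume $k<n$, since otherwise the output is optimal. Number the vertices of an optimal solution $C^*$ as $x_1,\dots,x_k$ so that $x_i=v_i$ whenever $v_i\in C^*$. Then each $x_i$ either equals $v_i$ or lies outside $C_k$.

Fix $j\le k$, and note that $x_j\notin C_{j-1}$. Among the vertices outside $C_{j-1}\cup\{x_j\}$, let $y$ be one that maximizes $w(y,x_j)$. For each $i<j$, the vertex $x_i$ is either $v_i$ or a candidate for $y$. Using this, and then $(*)$ in the triangle $v_i,x_j,y$, we get

$$
w(x_i,x_j)\;\le\;\max\{w(v_i,x_j),\,w(y,x_j)\}\;\le\;\beta\cdot\big(w(x_j,v_i)+w(y,v_i)\big).
$$

Sum over $i<j$. Since both $x_j$ and $y$ were candidates for $v_j$,

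$$
\sum_{i<j}w(x_i,x_j)\;\le\;\beta\cdot\big(w(x_j,C_{j-1})+w(y,C_{j-1})\big)\;\le\;2\beta\cdot w(v_j,C_{j-1}).
$$

Summing over $j$ gives $w(C^*)\le2\beta\cdot w(C_k)$.

For the running time, keep the values $w(u,C_{j-1})$ of the unchosen vertices $u$ in an array. Round $j$ scans the array to find $v_j$ and then adds $w(u,v_j)$ to each remaining entry. Thus each of the $k$ rounds takes $O(n)$ time. □

The following example is that of [5, Corollary 2] with its heavy matching left out.

**Corollary 1.** *For every $\beta\ge\frac12$ and every $k\ge2$, the worst-case ratio of Algorithm 1, over all inputs and all ways of breaking ties, is exactly $\frac1{2\beta}$.*

*Proof.* By Theorem 1, one example suffices. Let $V$ consist of disjoint sets $L$ and $R$ of size $k$. Give weight $2\beta$ to the edges inside $R$ and weight $1$ to all other edges. All weights lie in $[1,2\beta]$, so the graph is $\Delta_\beta$-metric. As long as $C_{j-1}\subseteq L$, every unchosen vertex $u$ has $w(u,C_{j-1})=j-1$. Hence Algorithm 1 may return $L$, whereas $w(R)=2\beta\cdot w(L)>0$. □

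## III. THE RATIO OF THE EDGE-GREEDY ALGORITHM

Theorem 1 already contains the full statement of [5, Theorem 3]. In this section, we also recover, without induction, the ratio of the particular algorithm used in [5], [6]. For its fast implementation, which we do not use, see [6].

**Algorithm 2** Edge-greedy algorithm for $\Delta_\beta$-WDkS

```
for t = 1, ..., ⌊k/2⌋ do
    Choose a heaviest edge (v_{2t-1}, v_{2t}) between unchosen vertices;
end for
if k is odd then choose any unchosen vertex v_k;
return C_k := {v_1, ..., v_k}.
```

**Theorem 2** ([5])**.** *For every $\beta\ge\frac12$, Algorithm 2 approximates $\Delta_\beta$-WDkS with ratio $\frac1{2\beta}$.*

*Proof.* Again number an optimal solution $C^*$ so that $x_i=v_i$ whenever $v_i\in C^*$. Let $i<j\le k$, and let $v_{i'}$ be the vertex chosen together with $v_i$. Neither $x_i$ nor $x_j$ is among $v_1,\dots,v_{i-1}$, so the edge $(x_i,x_j)$ was available when $(v_i,v_{i'})$ was chosen. Therefore

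$$
w(x_i,x_j)\le w(v_i,v_{i'})\le
\begin{cases}
2\beta\cdot w(v_i,v_j) & \text{if } j=i' \quad(\text{as } 2\beta\ge1),\\
\beta\cdot\big(w(v_i,v_j)+w(v_{i'},v_j)\big) & \text{if } j\ne i'.
\end{cases}
$$

In the second case we also have $i'<j$, and $(i,j)\mapsto(i',j)$ permutes the pairs that fall under this case. So in the sum over all $i<j$, every edge inside $C_k$ has coefficient exactly $2\beta$ on the right. This gives $w(C^*)\le2\beta\cdot w(C_k)$. □

## IV. CONCLUDING REMARKS

We have shown that one triangle for each optimal edge suffices to prove the ratio $\frac1{2\beta}$ for $\Delta_\beta$-WDkS, for all $\beta\ge\frac12$ and in $O(nk)$ time. For $\beta=1$, this is also a short proof of the $\frac12$-approximation theorem of Birnbaum and Goldman [2]. For $\beta>1$, it recovers the vertex-greedy guarantee of [1] in the case without a submodular term. For $\frac12<\beta<1$, we are not aware of an earlier proof of this ratio for the vertex-greedy algorithm. By Corollary 1, the ratio cannot be improved for Algorithm 1 with arbitrary tie-breaking. Birnbaum and Goldman obtain sharper ratios in metric graphs by adding several vertices in each round, and it would be interesting to know whether those bounds have equally short proofs.
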